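# Variational Inference of Penalized Regression with Submodular Functions: A Data-Independent Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takeuchi, Yoshida, and Kawahara gave a variational upper bound on the partition function of linear regression penalized by the Lovász extension of a submodular function. Its approximation ratio depends on the data and the penalty, and is unbounded even in dimension one. In this paper, we give a deterministic polynomial-time algorithm that computes an upper bound with ratio $e^{O(p)}$, where $p$ is the number of coefficients. The constant in the exponent is absolute, and the submodular function is accessed only through a value oracle. To our knowledge, the best previous deterministic polynomial-time ratio of this generality was $e^{O(p\log p)}$, which cannot be improved for general convex bodies. The new bound is a Gaussian normalizing constant times the maximum a posteriori (MAP) value, with a precision matrix that accounts for the penalty. We also show that every deterministic algorithm making polynomially many queries has ratio $e^{\Omega(p/\log p)}$, so the exponent is optimal up to one logarithmic factor.

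## 1 INTRODUCTION

Lovász extensions of submodular functions give a common description of many structured penalties, including Lasso, generalized fused Lasso, and $\ell_1/\ell_\infty$ group Lasso [3]. MAP estimation with these penalties is a convex problem. Bayesian model comparison also needs the partition function $\mathcal Z$, which is a $p$-dimensional integral.

Takeuchi, Yoshida, and Kawahara [19] replaced the penalty by a linear minorant and obtained an upper bound $\overline{\mathcal Z}$. Their Theorem 6.1 states that

$$\mathcal Z\le \overline{\mathcal Z}\le \exp\Big(\frac B2\Big(1+\frac{2p}{\eta}+\|X^+y\|_2^2\Big)\Big)\mathcal Z. \tag{1}$$

Here $(X,y)$ is the data, $\eta$ is the ridge parameter, and $B$ is the Euclidean Lipschitz constant of the penalty, whose weight is taken to be one. The exponent is at least $p^{3/2}/\eta$ for Lasso, and it has no bound in terms of $p$ alone.

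Convex geometry offers other guarantees. Randomized algorithms approximate log-concave integrals within $1+\varepsilon$, with some probability of failure [16]. Our concern, as in [19], is with deterministic bounds that always hold. Ellipsoidal rounding of a level set gives ratio $e^{O(p\log p)}$ in polynomial time [11]. For general convex bodies given by oracles this order is optimal [4], and ratio $e^{O(p)}$ takes exponential time [9].

More is known for explicit inputs. For a polytope with $N$ facets, Barvinok and Rudelson [6] obtain ratio $e^{O(N)}$ in polynomial time, and Tandon [20] obtains $e^{O(p)}$ in time quasi-polynomial in the length of the facet list. However, a level set of a Lovász extension can have $p!$ facets. Barvinok [5] approximates Gaussian integrals accurately when the potential is a sum of local terms with small Lipschitz constants. Simply exponential ratios are also known for counting linear extensions [14] and matroid bases [1]. None of these results gives ratio $e^{O(p)}$ in deterministic polynomial time for an arbitrary submodular penalty.

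In this paper, we attain that ratio for every submodular penalty, every design, and all values of the hyperparameters. We use the fact that symmetrized level sets of a Lovász extension are closed under coordinatewise absolute value. From this we construct an inscribed parallelepiped that captures their volume up to a simply exponential factor. The parallelepiped supplies the curvature that a linear minorant discards.

Several ingredients have precedents. Symmetrizing about a well-chosen center is classical [18] and is also used in [20]. Eliminating a constant fraction of the coordinates in each round is inspired by sparsified Cholesky factorization [15]. Lemma 5.2 adapts the self-correction of Blum, Luby, and Rubinfeld [7] and the noisy dictatorship test of Håstad [12], and is close in spirit to Farah's stability theorems for approximate homomorphisms [10]. Our lower bound is an analogue of that of Azar, Broder, and Frieze [2] for matroid bases.

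Section 2 describes the model, and Section 3 states the main theorem. Section 4 introduces the symmetrized level sets, and Section 5 constructs the parallelepipeds. We prove the main theorem in Section 6 and the lower bound in Section 7. Section 8 treats kernel regression, and Section 9 concludes.

**Notation and Preliminaries** We write $[m]=\{1,\dots,m\}$ and $\|v\|_M^2=v^\top Mv$. Absolute values, positive parts, and products of vectors are coordinatewise. For $\chi\in\mathbb R^T$ and $\pi:J\to T$, let $\chi_\pi=(\chi_{\pi(i)})_{i\in J}$. Expectations over sign vectors are uniform unless stated otherwise.

Let $F:2^{[m]}\to\mathbb R$ be submodular with $F(\emptyset)=0$. Its base polyhedron is $B(F)=\{z: \sum_{i\in S}z_i\le F(S)\ \forall S,\ \sum_i z_i=F([m])\}$, and its Lovász extension is

$$f(u)=\max_{z\in B(F)}z^\top u=\int_0^\infty F(\{u\ge t\})\,dt+\int_{-\infty}^0\big(F(\{u\ge t\})-F([m])\big)\,dt .$$

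The second formula shows that $f$ is submodular on $\mathbb R^m$, that is, $f(u\vee u')+f(u\wedge u')\le f(u)+f(u')$. Minimizing a submodular function over some of its variables preserves submodularity [21].

All inputs are rational. The function $F$ is given by a value oracle, and a bound on the encoding length of its values counts toward the input size. We use three algorithmic facts.

**(A1)** Linear optimization and separation are polynomial-time equivalent for rational polyhedra whose defining inequalities each have polynomial encoding length [11, Chapter 6]. By the greedy algorithm, this applies to $B(F)$ and to the epigraph of $f$.

**(A2)** Let $\mathcal S\subseteq\mathbb R^N$ lie in the ball of radius $R$ about the origin. Suppose that a polynomial-time procedure, given a rational $x$, either accepts it or returns a *cut*: a vector $g\ne0$ with $g^\top x'\le g^\top x$ for all $x'\in\mathcal S$. The ellipsoid method makes $\mathrm{poly}(N,\log R)$ calls, at points of polynomial encoding length. It finds an accepted point whenever $\mathcal S$ contains a ball of radius $1/R$ [11, Theorem 3.2.1].

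**(A3)** A deterministic algorithm with linearly many evaluations finds a set on which a given nonnegative submodular function attains at least one third of its maximum [8].

## 2 REGRESSION WITH SUBMODULAR PRIORS

Let $F$ be submodular on $[p]$, with Lovász extension $f$. As in [19], the penalty is either $r(w)=f(w)$ or $r(w)=f(|w|)$. In the second case $F$ is nondecreasing, so that $r$ is convex. For $\sigma,\eta>0$ and $\lambda\ge0$, put

$$q(w)=\frac{\|Xw-y\|_2^2}{2\sigma^2}+\frac\eta2\|w\|_2^2,\qquad E(w)=q(w)+\lambda r(w),\qquad \mathcal Z=\int_{\mathbb R^p}e^{-E(w)}dw .$$

The posterior $\Pi$ has density $e^{-E}/\mathcal Z$. Let $M=X^\top X/\sigma^2+\eta I$ be the Hessian of $q$, let $E^*=\min E$, and let $B$ be the Euclidean Lipschitz constant of $r$.

Both kinds of penalty can be written as

$$\lambda r(w)=\varphi(Dw),\qquad D\in\mathbb R^{m\times p},\quad p\le m\le 2p, \tag{2}$$

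where $\varphi$ is the Lovász extension of a submodular function $\Phi$ on $[m]$. In the first case, take $D=I$ and $\Phi=\lambda F$. In the second, take $Dw=(w,-w)$ and $\Phi(S,S')=\lambda F(S\cup S')$ on two copies of $[p]$. This $\Phi$ is submodular because $F$ is nondecreasing and submodular, and $\varphi(u,u')=\lambda f(u\vee u')$.

**Example Models** The model includes overlapping group Lasso, and generalized fused Lasso and soft isotonic regression on arbitrary weighted graphs. Our ratio will not depend on the number of groups or edges. The model also includes penalties with no given decomposition into simple terms, such as those from matroid rank functions.

## 3 VARIATIONAL UPPER BOUND

For a positive-semidefinite matrix $H$, define

$$\mathcal Z_H=\sqrt{\frac{(2\pi)^p}{\det(M+H)}}\;e^{-E^*}.$$

Its logarithm can be computed to any prescribed precision by convex optimization. By Theorem 4.1 of [19], the upper bound $\overline{\mathcal Z}$ is the case $H=0$.

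No analysis of $\overline{\mathcal Z}$ can give a ratio that depends only on $p$. For Lasso with $X=I$, $y=0$, and $\sigma=\eta=1$, we have $\overline{\mathcal Z}=\pi^{p/2}$ but $\mathcal Z\le(2/\lambda)^p$. This example also shows that $B$ in (1) must be read as $\lambda B$ for general $\lambda$. Our main result is that a suitable $H$ removes the problem.

**Theorem 3.1.** *A deterministic polynomial-time algorithm computes a rational positive-semidefinite matrix $H$ such that*

$$e^{-10p}\,\mathcal Z_H\le\mathcal Z\le e^{170p}\,\mathcal Z_H .$$

*The bound $\widehat{\mathcal Z}=\min\{\overline{\mathcal Z},\,e^{170p}\mathcal Z_H\}$ satisfies*

$$\mathcal Z\le\widehat{\mathcal Z}\le\exp\Big(\min\Big\{180p,\ \lambda B\sqrt{p/\eta}\Big\}\Big)\,\mathcal Z. \tag{3}$$

*The algorithm also returns a truncated Gaussian distribution $\nu$ with $\mathrm{KL}(\nu\,\|\,\Pi)\le180p$.*

The substance of (3) is the term $180p$, whose constant we have not optimized. The other term follows from Jensen's inequality. Since $\sqrt{p/\eta}<\frac12(1+2p/\eta)$, it makes (3) stronger than (1) whenever the penalty is nonzero.

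The normalizing constant of the prior is the case $X=0$, $y=0$. Hence the theorem also encloses the marginal likelihood between two bounds of ratio $e^{360p}$.

## 4 SYMMETRIZED LEVEL SETS

Set $\tau=4m$. Compute a rational $E_0\in[E^*-1,E^*]$, and a rational $\gamma>0$ such that $\gamma\|Dv\|_1\le\|v\|_M$ for all $v$. Both can be taken of polynomial encoding length. For $c\in\mathbb R^p$ and $u\in\mathbb R^m$, define

$$G(c,u)=q(c)+\tfrac12\varphi(Dc+u)+\tfrac12\varphi(Dc-u)+\gamma\|u\|_1-E_0 .$$

This function is jointly convex, and convexity of $\varphi$ gives $G(c,u)\ge\gamma\|u\|_1$. Since $q$ is quadratic,

$$\frac{E(c+v)+E(c-v)}2=E_0+\big(G(c,Dv)-\gamma\|Dv\|_1\big)+\frac12\|v\|_M^2. \tag{4}$$

We define a set of centers and a body for each center by

$$\mathcal C=\{c:E(c)\le E_0+\tau/2\},\qquad K_c=\{u:G(c,u)\le\tau\}.$$

For $J\subseteq[m]$, let $W_c^J:\mathbb R^J\to\mathbb R$ be the minimum of $G(c,\cdot)$ over the coordinates outside $J$. The projection of $K_c$ onto $\mathbb R^J$ is $K_c^J=\{W_c^J\le\tau\}$.

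**Lemma 4.1.** *The following hold for $c,c'\in\mathcal C$ and $J\subseteq[m]$.*

*(a) $W_c^J$ is nonnegative, even, convex, and submodular. If $W_c^J(u)\le3\tau$, then $u/5\in K_c^J$.*

*(b) If $u\in K_c^J$, then $|u|\in K_c^J$.*

*(c) $K_c+K_{c'}\subseteq2K_{(c+c')/2}$.*

*(d) There is a computable $R$ of polynomial encoding length, independent of $c$, such that $[-1/R,1/R]^m\subseteq K_c\subseteq[-R,R]^m$. Moreover, $\mathcal C$ contains a ball of radius $1/R$ and lies in the ball of radius $R$ about the origin.*

*Proof.* Translation and negation of the argument preserve submodularity, and so does adding the separable function $\gamma\|u\|_1$. Thus $G(c,\cdot)$ has the four properties in (a), and partial minimization preserves them. As $W_c^J(0)\le G(c,0)\le\tau/2$, convexity gives $W_c^J(u/5)\le\frac45\cdot\frac\tau2+\frac15\cdot3\tau=\tau$.

For (b), submodularity applied to $u$ and $-u$ gives
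$$W_c^J(|u|)+W_c^J(-|u|)\le W_c^J(u)+W_c^J(-u),$$
and $W_c^J$ is even. Part (c) follows from joint convexity of $G$.

For (d), use $G(c,u)\ge\gamma\|u\|_1$, $G(c,0)\le\tau/2$, and the Lipschitz constant of $\varphi$. The set $\mathcal C$ is bounded by strong convexity of $E$. It contains $\{E\le E^*+1\}$, and $E$ is Lipschitz on bounded sets. All these constants have bounds of polynomial encoding length in terms of the input. □

For rational $c$, (A1) lets us evaluate $W_c^J$, separate from $K_c^J$, and lift a rational point of $K_c^J$ to $K_c$. Each operation is exact and takes polynomial time.

## 5 INSCRIBED PARALLELEPIPEDS

In this section, we inscribe a large parallelepiped in $K_c$. The construction also bounds the volume at every other center, which will let us optimize over $c$. Put $\Lambda=10^{28}$.

**Theorem 5.1.** *Given a rational $c\in\mathcal C$, we can compute in deterministic polynomial time a matrix $A\in\mathbb Q^{m\times m}$ with $\det A>0$ and an affine function $h$ with $h(c)=1$ and $h\ge0$ on $\mathcal C$, such that*

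$$A[-1,1]^m\subseteq K_c\qquad\text{and}\qquad \operatorname{vol}K_{c'}\le(\Lambda h(c'))^m\det A\quad\text{for all }c'\in\mathcal C .$$

The proof uses four lemmas.

### 5.1 LINEARIZATION

The first lemma replaces an arbitrary bounded map on the discrete cube by a bounded linear map. It is an existence statement, and the algorithm never computes the averages in its proof. By Lemma 4.1(b), it applies to the norm with unit ball $K_c^J$.

**Lemma 5.2.** *Let $\|\cdot\|$ be a norm on $\mathbb R^J$ with $\|\,|u|\,\|\le\|u\|$ for all $u$. Let $T$ be a nonempty finite set, and let $x:\{\pm1\}^T\to\mathbb R^J$ satisfy $\|x(\chi)\|\le1$ for all $\chi$. Then there are $s\in\mathbb R_+^J$ and $\pi:J\to T$ with the following properties.*

*(a) $\|s\chi_\pi\|\le360$ for all $\chi\in[-1,1]^T$.*

*(b) If $\mathbb E|x_i(\chi)-t\chi_a|\le t/1000$ for some $t>0$ and $a\in T$, then $\pi(i)=a$ and $s_i\ge t/2$. If this expectation is zero, then $s_i=t$.*

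*Proof.* Replacing $x(\chi)$ by $(x(\chi)-x(-\chi))/2$ preserves the norm bound and does not increase the expectation in (b). So assume that $x$ is odd. Define

$$u\odot u'=\tfrac12\big(|u+u'|-|u-u'|\big)=\operatorname{sign}(uu')\min(|u|,|u'|).$$

In each coordinate, this operation is $1$-Lipschitz in each argument. Also $\|u\odot u'\|\le\|u\|+\|u'\|$ and $\|u_+\|\le\|u\|$.

Let $\chi'$ be uniform, and let $\xi$ be an independent vector of independent signs with mean $1/2$. Set

$$\tilde x(\chi)=2\,\mathbb E_{\chi',\xi}\big[x(\chi')\odot x(\chi\chi'\xi)\big],\qquad \mu=\mathbb E|x|,$$
$$d=\mathbb E\big||x|-\mu\big|+\mathbb E|x-\tilde x|,\qquad s=(\mu-50d)_+ .$$

Then $\|\tilde x(\chi)\|\le4$, $\|\mu\|\le1$, $\|d\|\le7$, and $\|s\|\le351$.

For $b:\{\pm1\}^T\to\{\pm1\}$ with Fourier coefficients $\hat b(S)$, put

$$\tilde b(\chi)=2\,\mathbb E\big[b(\chi')b(\chi\chi'\xi)\big]=\sum_{S\subseteq T}2^{1-|S|}\hat b(S)^2\prod_{a\in S}\chi_a .$$

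If $b(\chi)=\chi_a$, then $\tilde b=b$. For fixed $\chi$, both $\chi'$ and $\chi\chi'\xi$ are uniform. The Lipschitz property therefore gives

$$|\tilde x_i(\chi)-t\tilde b(\chi)|\le4\,\mathbb E|x_i-tb|\qquad\text{for every }\chi\text{ and }t>0. \tag{5}$$

Suppose $s_i>0$, so that $\varepsilon=d_i/\mu_i<1/50$. Choose an odd sign function $b$ with $x_i=b|x_i|$. Then $d_i=\mathbb E|x_i-\mu_ib|+\mathbb E|x_i-\tilde x_i|$, and (5) yields $\mathbb E|b-\tilde b|\le5\varepsilon$. Hence

$$\sum_S2^{1-|S|}\hat b(S)^3=\mathbb E[b\tilde b]\ge1-5\varepsilon .$$

As $\sum_S\hat b(S)^2=1$ and $\hat b(\emptyset)=0$, some nonempty $S$ has $2^{1-|S|}\hat b(S)\ge1-5\varepsilon>1/2$. This $S$ must be a singleton $\{a\}$, and we set $\pi(i)=a$. Now $\mathbb E|b-\chi_a|\le5\varepsilon$, so $\mathbb E|x_i-\mu_i\chi_a|\le6\varepsilon\mu_i$. Applying (5) again gives

$$|\tilde x_i(\chi)-\mu_i\chi_{\pi(i)}|\le24\varepsilon\mu_i<\mu_i/2\qquad\text{for every }\chi. \tag{6}$$

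Where $s_i=0$, choose $\pi(i)$ arbitrarily. By (6), $s\chi_\pi=s\odot2\tilde x(\chi)$ for every sign vector $\chi$. This vector has norm at most $359$, and (a) follows by convexity.

For (b), let the expectation be $\delta t$ with $\delta\le10^{-3}$. Then $|\mu_i-t|\le\delta t$, and (5) gives $|\tilde x_i(\chi)-t\chi_a|\le4\delta t$ for every $\chi$. Thus $d_i\le7\delta t$ and $s_i\ge(1-351\delta)t\ge t/2$, with $s_i=t$ if $\delta=0$. The sign of $\tilde x_i(\chi)$ is always $\chi_a$, so (6) forces $\pi(i)=a$. □

### 5.2 LARGE BOXES

For the rest of Section 5, fix a rational $c\in\mathcal C$. For $J\subseteq[m]$ and $\pi:J\to T$, define the convex set

$$\mathcal B(J,\pi)=\{s\in\mathbb R_+^J:\ s\chi_\pi\in K_c^J\ \text{ for all }\chi\in\{\pm1\}^T\}.$$

In particular, $\mathcal B(J,\mathrm{id})$ consists of the half-width vectors of centered axis-parallel boxes in $K_c^J$.

**Lemma 5.3.** *Given $J$, $\pi$, and a nonempty $I\subseteq J$, we can find in polynomial time a point $s\in\mathcal B(J,\pi)$ with $\prod_{i\in I}s_i\ge20^{-|I|}\,\mathrm{OPT}$, where $\mathrm{OPT}$ is the maximum of this product over $\mathcal B(J,\pi)$.*

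*Proof.* For an integer $\beta$, apply (A2) to $\mathcal S_\beta=\{s\in\mathcal B(J,\pi):\prod_Is_i\ge2^\beta\}$. If a query $s$ violates nonnegativity or the product constraint, a coordinate vector or the gradient of $-\sum_I\log s_i$ gives a cut.

Otherwise $\chi\mapsto W_c^J(s\chi_\pi)$ is nonnegative and submodular, and we apply (A3). If the returned value exceeds $\tau$, separating $s\chi_\pi$ from $K_c^J$ gives a cut for $s$. If it does not, we accept $s$. In that case the maximum is at most $3\tau$, so $s/5\in\mathcal B(J,\pi)$ by Lemma 4.1(a).

Let $s^*$ be optimal. If $2^\beta\le2^{-|I|}\mathrm{OPT}$, then $\mathcal S_\beta$ contains $s^*/2+[0,1/(2R)]^J$, so the run accepts a point. Since $R^{-m}\le\mathrm{OPT}\le R^m$, we need to try only polynomially many $\beta$. For the largest successful one, $s/5$ has product at least $5^{-|I|}2^{-|I|-1}\mathrm{OPT}\ge20^{-|I|}\mathrm{OPT}$. □

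### 5.3 ELIMINATION AND LIFTING

The largest box can be far smaller than $K_c^J$, for example when the penalty ties coordinates together. We show that it still has the right size on a constant fraction of the coordinates.

**Lemma 5.4.** *Given a nonempty $J\subseteq[m]$, we can compute in polynomial time a positive vector $\rho\in\mathcal B(J,\mathrm{id})$, a set $I\subseteq J$ with $|I|\ge10^{-5}|J|$, and an affine function $h$ with $h(c)=1$ and $h\ge0$ on $\mathcal C$, such that*

$$\operatorname{vol}_{|I|}\big(K_{c'}^J\cap\mathbb R^I\big)\le\big(10^{18}h(c')\big)^{|I|}\prod_{i\in I}\rho_i\qquad\text{for all }c'\in\mathcal C .$$

*Proof.* Let $k=|J|$, $L=10^7$, and $\theta=12000$. Obtain $\rho$ from Lemma 5.3 with $\pi=\mathrm{id}$ and the product taken over all of $J$. For $\chi\in\{\pm1\}^J$, define

$$\Gamma(\chi)=\min_{u\in\mathbb R^J}\Big\{W_c^J(u)+\frac{\theta\tau}k\sum_{i\in J}\Big|\chi_i-\frac{u_i}{L\rho_i}\Big|\Big\}.$$

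The expression in braces is submodular in $(u,\chi)$. Hence $\Gamma$ is nonnegative and submodular, and it can be evaluated by (A1).

*Step 1: $\max\Gamma>3\tau$.* Suppose not, and let $u(\chi)$ be minimizers. Then $x(\chi)=u(\chi)/5\in K_c^J$. With $t_i=L\rho_i/5$, we have

$$\sum_{i\in J}\mathbb E|\chi_i-x_i(\chi)/t_i|\le3k/\theta=k/4000 .$$

Call $i$ *bad* if its term exceeds $10^{-3}$. At most $k/4$ indices are bad. Lemma 5.2 gives $s$ and $\pi$ with $\pi(i)=i$ and $s_i\ge L\rho_i/10$ for every other index.

Let $U$ consist of the indices that are neither bad nor the image of a bad index. Then $|U|\ge k/2$, and $\pi^{-1}(a)=\{a\}$ for $a\in U$. Taking $\chi$ supported on $U$ in Lemma 5.2(a) shows that $\rho'=s\mathbf 1_U/360$ lies in $\mathcal B(J,\mathrm{id})$. So does $(\rho+\rho')/2$. But

$$\prod_{i\in J}\frac{\rho_i+\rho_i'}2\ge2^{-k}\Big(\frac L{3600}\Big)^{k/2}\prod_{i\in J}\rho_i>20^k\prod_{i\in J}\rho_i ,$$

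which contradicts the choice of $\rho$.

*Step 2: a dual certificate.* By Step 1 and (A3), we can find $\chi$ with $\Gamma(\chi)>\tau$. Write $\varphi$ and the absolute values as maxima of linear functions. Linear programming duality gives $\Gamma(\chi)=\max\{\kappa+Lz^\top(\rho\chi)\}$, where

$$\kappa=q(c)-E_0+\tfrac12(\zeta+\zeta')^\top Dc,\qquad z=\tfrac12(\zeta-\zeta')+\omega .$$

The maximum is over $\zeta,\zeta'\in B(\Phi)$ and $\omega\in[-\gamma,\gamma]^m$, subject to $z_i=0$ outside $J$ and $L\rho_i|z_i|\le\theta\tau/k$ on $J$. Compute an optimal solution by (A1), and put $g=\nabla q(c)+\frac12D^\top(\zeta+\zeta')$. The same linear minorants and the convexity of $q$ give

$$G(c',u)\ge\kappa+g^\top(c'-c)+z^\top u\qquad\text{for all }c',u. \tag{7}$$

Thus $\kappa\le G(c,0)\le\tau/2$. Also $\kappa=\Gamma(\chi)-Lz^\top(\rho\chi)\ge\tau-\theta\tau$.

The upper bound on $\kappa$ implies $\sum_JL\rho_i|z_i|\ge\tau/2$. Each term is at most $\theta\tau/k$, so at least $k/(4\theta)$ terms are at least $\tau/(4k)$. Among their indices, let $I$ be those where $z_i$ has the more frequent sign. Then $|I|\ge k/(8\theta)\ge10^{-5}k$.

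*Step 3: the section.* Put $h(c')=1-g^\top(c'-c)/(\theta\tau)$, and let $c'\in\mathcal C$. The body $K_{c'}$ is symmetric and $z$ is supported on $J$. So (7) and the lower bound on $\kappa$ give

$$|z^\top u|\le\theta\tau h(c')\qquad\text{for all }u\in K_{c'}^J .$$

In particular, $h(c')\ge0$. If $u\in K_{c'}^J$ is supported on $I$, Lemma 4.1(b) lets us apply this inequality to $|u|$. We obtain $\sum_I|u_i|/\rho_i\le4kL\theta h(c')$. This cross-polytope has volume

$$\frac{(8kL\theta h(c'))^{|I|}}{|I|!}\prod_{i\in I}\rho_i\le\big(8e\cdot10^5L\theta\,h(c')\big)^{|I|}\prod_{i\in I}\rho_i ,$$

and $8e\cdot10^5L\theta<10^{18}$. □

Next we lift a box in a projection to $K_c$ by a linear map.

**Lemma 5.5.** *Given a positive rational $\rho\in\mathcal B(J,\mathrm{id})$ and a nonempty $I\subseteq J$, we can compute in polynomial time vectors $v^a\in\mathbb R_+^m$ for $a\in I$ such that $v^a$ vanishes on $J\setminus\{a\}$,*

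$$\sum_{a\in I}[-v^a,v^a]\subseteq K_c,\qquad\text{and}\qquad\prod_{a\in I}v_a^a\ge30000^{-|I|}\prod_{a\in I}\rho_a .$$

*Proof.* Take $|J|$ columns of a Sylvester–Hadamard matrix. Their rows form a family $\mathcal H\subseteq\{\pm1\}^J$ of size at most $2|J|$, with $\mathbb E_{\mathcal H}[\chi_a\chi_{a'}]=0$ for $a\ne a'$. For every sign vector $\chi$, there is $x(\chi)\in K_c$ whose restriction to $J$ is $\rho\chi$. The algorithm computes these lifts only for $\chi\in\mathcal H$, and chooses

$$\hat\pi(i)\in\arg\max_{a\in J}\ \mathbb E_{\mathcal H}[x_i(\chi)\chi_a]\qquad(i\in[m]).$$

Note that $\hat\pi(a)=a$ on $J$. It then applies Lemma 5.3 to $([m],\hat\pi,I)$ to obtain $\hat s$, and returns $v^a=\hat s\,\mathbf 1_{\hat\pi^{-1}(a)}$. The support condition is immediate, and the inclusion follows from convexity of $K_c$.

It remains to bound the product. Use the norm with unit ball $K_c$, and apply Lemma 5.2 to the lifts of all sign vectors. This gives $s$ and $\pi$ with $s_a=\rho_a$ and $\pi(a)=a$ on $J$. Put

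$$d=\mathbb E_{\mathcal H}|x(\chi)-s\chi_\pi|,\qquad s'=(s-2d)_+ .$$

Then $\|s\|\le360$, $\|d\|\le361$, and $\|s'\|\le1082$. On $J$ we have $d=0$ and $s'=\rho$.

The correlation $\mathbb E_{\mathcal H}[x_i(\chi)\chi_a]$ is within $d_i$ of $s_i$ if $a=\pi(i)$, and within $d_i$ of zero otherwise. Hence $\hat\pi(i)=\pi(i)$ whenever $s_i'>0$. It follows that $s'\chi_{\hat\pi}=s'\odot(s\chi_\pi)$ for every sign vector $\chi$, and this vector has norm at most $1442$. So $s'/1500\in\mathcal B([m],\hat\pi)$, and Lemma 5.3 gives the claimed product. □

*Proof of Theorem 5.1.* Start with $J_1=[m]$. In round $\ell$, apply Lemma 5.4 to $J_\ell$ to obtain $\rho^\ell$, $I_\ell$, and $h_\ell$. Apply Lemma 5.5 to obtain $v^a$ for $a\in I_\ell$, and set $J_{\ell+1}=J_\ell\setminus I_\ell$. Stop when no index remains. Only an index set passes between rounds, so encoding lengths do not accumulate. Put

$$\alpha_\ell=\frac{|I_\ell|}m,\qquad h=\sum_\ell\alpha_\ell h_\ell,\qquad P=\prod_\ell\prod_{a\in I_\ell}\rho^\ell_a .$$

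Let $A$ have column $\alpha_\ell v^a$ in position $a\in I_\ell$. Since $\sum_\ell\alpha_\ell=1$, convexity gives $A[-1,1]^m\subseteq K_c$. When the indices are ordered by round, $A$ is triangular with diagonal entries $\alpha_\ell v_a^a$.

We have $\sum_\ell\ell\alpha_\ell=\sum_\ell|J_\ell|/m\le10^5$. A distribution on the positive integers with mean at most $N$ has entropy at most $\log(eN)$. Therefore $\prod_\ell\alpha_\ell^{|I_\ell|}\ge(10^5e)^{-m}$, and

$$\det A\ge(30000\cdot10^5e)^{-m}P\ge10^{-10m}P .$$

By Brunn's theorem, the central section of a symmetric convex body has the largest volume among parallel sections. Thus
$$\operatorname{vol}K_{c'}^{J_\ell}\le\operatorname{vol}\big(K_{c'}^{J_\ell}\cap\mathbb R^{I_\ell}\big)\cdot\operatorname{vol}K_{c'}^{J_{\ell+1}},$$
where a zero-dimensional body has volume one. Multiplying over the rounds and using the weighted arithmetic–geometric mean inequality, we get

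$$\operatorname{vol}K_{c'}\le10^{18m}P\prod_\ell h_\ell(c')^{\alpha_\ell m}\le(\Lambda h(c'))^m\det A .\qquad\square$$

## 6 APPROXIMATION GUARANTEE

To prove Theorem 3.1, we first choose a good center. Let $\Upsilon=\max_{c\in\mathcal C}\operatorname{vol}K_c$. The maximum exists because the bodies $K_c$ are the sections of a compact set.

**Lemma 6.1.** *We can compute in deterministic polynomial time a point $c\in\mathcal C$ and a matrix $A$ with $A[-1,1]^m\subseteq K_c$ and $\Upsilon\le(4\Lambda)^m\det A$.*

*Proof.* For an integer $\beta$, apply (A2) to $\mathcal S_\beta=\{c'\in\mathcal C:\operatorname{vol}K_{c'}\ge2^\beta\}$. At a query $c\notin\mathcal C$, a subgradient of $E$ is a cut. At $c\in\mathcal C$, apply Theorem 5.1, and accept if $\Lambda^m\det A\ge2^\beta$. Otherwise every $c'\in\mathcal S_\beta$ has $h(c')>1=h(c)$, so $-\nabla h$ is a cut. If this gradient vanishes, then $\mathcal S_\beta$ is empty and any nonzero vector will do.

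Let $c_0$ attain $\Upsilon$. By Lemma 4.1(c), $K_{c'}\supseteq K_{c_0}/2$ for every $c'\in(c_0+\mathcal C)/2$. So if $2^\beta\le2^{-m}\Upsilon$, then $\mathcal S_\beta$ contains a ball of radius $1/(2R)$, and the run accepts a point. By Lemma 4.1(d), polynomially many values of $\beta$ suffice. The largest successful one gives $\Lambda^m\det A\ge2^{-m-1}\Upsilon$. □

*Proof of Theorem 3.1.* Take $c$ and $A$ from Lemma 6.1, and set

$$H=(A^{-1}D)^\top(A^{-1}D),\qquad\Omega=A[-1,1]^m,\qquad V=\sqrt{(2\pi)^p/\det(M+H)} .$$

*Upper bound.* The set $\mathcal C$ contains $\{E\le E^*+m\}$. By convexity, $\operatorname{vol}\{E\le E^*+t\}\le\max\{1,t/m\}^p\operatorname{vol}\mathcal C$. Hence

$$\mathcal Z=e^{-E^*}\!\int_0^\infty e^{-t}\operatorname{vol}\{E\le E^*+t\}\,dt\le\Big(1+\frac{p!}{m^p}\Big)e^{-E^*}\operatorname{vol}\mathcal C\le2e^{-E^*}\operatorname{vol}\mathcal C. \tag{8}$$

The set of pairs $(c',v)$ with $c'\pm v\in\mathcal C$ has measure $2^{-p}(\operatorname{vol}\mathcal C)^2$. By averaging, as in [18], there is $c^*\in\mathcal C$ for which $\mathcal T=\{v:c^*\pm v\in\mathcal C\}$ has volume at least $2^{-p}\operatorname{vol}\mathcal C$. For $v\in\mathcal T$, (4) gives

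$$\big(G(c^*,Dv)-\gamma\|Dv\|_1\big)+\tfrac12\|v\|_M^2\le\tau/2 ,$$

and both terms are nonnegative. Therefore $\|v\|_M^2\le\tau$ and $G(c^*,Dv)\le\tau/2+\sqrt\tau\le\tau$. In particular, $Dv\in K_{c^*}$.

By Lemma 4.1(c), $\operatorname{vol}(K_{c^*}+\Omega)\le2^m\Upsilon$. Choose a maximal family of points $u_j\in K_{c^*}$ such that the sets $u_j+\Omega$ are disjoint. It has at most $\Upsilon/\det A\le(4\Lambda)^m$ members, and the sets $u_j+2\Omega$ cover $K_{c^*}$. Thus the sets $\mathcal T_j=\{v\in\mathcal T:Dv\in u_j+2\Omega\}$ cover $\mathcal T$. For $v,v'\in\mathcal T_j$,

$$\|v-v'\|_{M+H}^2=\|v-v'\|_M^2+\|A^{-1}D(v-v')\|_2^2\le4\tau+16m=32m .$$

Comparison with a Gaussian integral gives $\operatorname{vol}\mathcal T_j\le e^{16m}V$. Together with (8), this yields

$$\mathcal Z\le2^{p+1}(4\Lambda)^me^{16m}\mathcal Z_H\le e^{85m}\mathcal Z_H. \tag{9}$$

*Lower bound.* Let $v\sim\mathcal N(0,(M+H)^{-1})$. Every row $a^\top$ of $A^{-1}D$ satisfies $aa^\top\preceq M+H$, so $a^\top v$ has variance at most one. Šidák's inequality [17] states that $\Pr(\max_i|Y_i|\le1)\ge\prod_i\Pr(|Y_i|\le1)$ for a centered Gaussian vector $Y$. Hence $\Pr(Dv\in\Omega)\ge(2/3)^m$.

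Let $\nu$ be the law of $c+v$ conditioned on $Dv\in\Omega$. Its log-density at $c+v$ is at most $m\log\frac32-\log V-\frac12\|v\|_{M+H}^2$. It is symmetric about $c$ and $\Omega\subseteq K_c$, so (4) gives $\mathbb E_\nu[E]\le E^*+\tau+\frac12\mathbb E_\nu\|v\|_M^2$. Consequently,

$$0\le\mathrm{KL}(\nu\,\|\,\Pi)=\mathbb E_\nu[\log\nu+E]+\log\mathcal Z\le5m+\log(\mathcal Z/\mathcal Z_H). \tag{10}$$

Since $m\le2p$, (9) and (10) prove the two-sided estimate, the bound on the divergence, and the term $180p$ in (3).

*The second term of (3).* Let $w^*$ minimize $E$. Then

$$E(w^*+v)\le E^*+\nabla q(w^*)^\top v+\tfrac12\|v\|_M^2+\lambda B\|v\|_2 .$$

Jensen's inequality under $\mathcal N(0,M^{-1})$ gives $\mathcal Z\ge\overline{\mathcal Z}\exp(-\lambda B\sqrt{\operatorname{tr}M^{-1}})$, and $\operatorname{tr}M^{-1}\le p/\eta$. Finally, $\mathcal Z\le\overline{\mathcal Z}$ by [19], so $\mathcal Z\le\widehat{\mathcal Z}$. □

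## 7 QUERY LOWER BOUND

We now show that no deterministic polynomial-time algorithm improves the exponent of Theorem 3.1 by more than a factor $O(\log p)$.

**Theorem 7.1.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for all large $p$ and for either kind of penalty. Fix $X=0$, $y=0$, and $\sigma=\eta=\lambda=1$. Suppose that a deterministic algorithm makes at most $Q\le e^{p/128}-2$ value queries. Suppose also that it returns a number in $[\mathcal Z,\Delta\mathcal Z]$ for every nondecreasing submodular $F$ with values in $\frac1{8p}\mathbb Z\cap[0,2p]$. Then*

$$\log\Delta\ge\frac{\varepsilon_0\,p}{\log(Q+2)} .$$

*Proof.* Run the algorithm on $F_0(S)=2|S|-|S|^2/(2p)$. Its marginal gains lie in $[1,2]$, and its mixed second differences equal $-1/p$. Let $\mathcal Q$ consist of the queried sets together with $\emptyset$ and $[p]$. Put $\beta=8\log(Q+2)\le p/16$ and $x_S=2\cdot\mathbf 1_S-\mathbf 1$. On $[-1,1]^p$, define

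$$a(x)=\frac1\beta\log\sum_{T\in\mathcal Q}e^{\beta x^\top x_T/p},\qquad\psi(x)=(1-a(x))_+^2 .$$

We have $a\ge-1$, $|\partial_ia|\le1/p$, and $|\partial_i\partial_ja|\le\beta/p^2$. So $|\partial_i\psi|\le4/p$, and $\partial_i\psi$ is $(6\beta/p^2)$-Lipschitz in each coordinate. Thus $S\mapsto\psi(x_S)$ has first differences at most $8/p$ and mixed second differences at most $24\beta/p^2$ in absolute value. It vanishes on $\mathcal Q$. Set

$$F_1(S)=F_0(S)-\frac1{8p}\Big\lfloor\frac{p^2\psi(x_S)}{6\beta}\Big\rfloor .$$

The subtracted term has first differences below $1$ and mixed second differences at most $6/(8p)$ in absolute value. Hence $F_1$ is nondecreasing and submodular, and it is an admissible input. It agrees with $F_0$ on $\mathcal Q$. The algorithm gives the same answer on both, so $\Delta\ge\mathcal Z(F_1)/\mathcal Z(F_0)$.

Let $S$ be uniform among sets of a fixed size $j\in[p/4,3p/4]$. Then $\mathbb E[x_S^\top x_T]\le p/2$ for every $T$. Hoeffding's moment bound for sampling without replacement [13] gives $\mathbb E e^{\beta x_S^\top x_T/p}\le e^{\beta/2+2\beta^2/p}$. By Jensen's inequality, $\mathbb Ea(x_S)\le\frac18+\frac12+\frac18$, and so $\mathbb E\psi(x_S)\ge\frac1{16}$. For large $p$, it follows that

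$$\mathbb E[F_0(S)-F_1(S)]\ge\frac p{768\beta}-\frac1{8p}\ge\frac p{1000\beta}. \tag{11}$$

Draw $w$ from the posterior for $F_0$, and let $t=w$ or $t=|w|$ according to the penalty. Let $t_{(1)}>\dots>t_{(p)}$ be the ordered coordinates, and let $S_j$ index the largest $j$ of them. The penalties $r_0,r_1$ of $F_0,F_1$ satisfy

$$r_0(w)-r_1(w)=\sum_{j<p}\big(t_{(j)}-t_{(j+1)}\big)\big(F_0(S_j)-F_1(S_j)\big).$$

By exchangeability, $S_j$ is uniform and independent of the ordered values. Put $Y=t_{(\lceil p/4\rceil)}-t_{(\lfloor3p/4\rfloor)}$. Jensen's inequality and (11) give

$$\log\Delta\ge\log\mathbb E e^{r_0(w)-r_1(w)}\ge\frac p{1000\beta}\,\mathbb EY .$$

It remains to bound $\mathbb EY$ below by a constant. Since $|r_0(w)|\le2\|w\|_1$, the density of $w$ is at most $C^p\prod_i\frac12e^{-|w_i|}$ for an absolute constant $C$. If $Y\le\delta<1/2$, then at least $p/3$ coordinates of $t$ lie within $\delta$ of one other coordinate. A union bound gives $\Pr(Y\le\delta)\le C^p\,p\,2^p(2\delta)^{p/3}$. This is at most $1/2$ for a small absolute constant $\delta>0$, and then $\mathbb EY\ge\delta/2$. □

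## 8 EXTENSION TO KERNEL REGRESSION

The proofs of (9) and (10) use only that $q$ is a rational quadratic with positive-definite Hessian. They therefore cover the kernel model of [19], where
$$q(w)=\frac{\|\mathcal Kw-y\|_2^2}{2\sigma^2}+\frac\eta2\|w\|_{\mathcal K}^2$$
for a kernel matrix $\mathcal K\in\mathbb Q^{n\times n}$.

**Theorem 8.1.** *If $\mathcal K$ is positive definite, then Theorem 3.1 holds for the kernel model with $p=n$ and $M=\mathcal K^2/\sigma^2+\eta\mathcal K$, and with $\sqrt{\operatorname{tr}M^{-1}}$ in place of $\sqrt{p/\eta}$.*

The particular form of $D$ in (2) was not used either. For any rational $D\in\mathbb R^{m\times p}$ with $m\ge p$, the same algorithm approximates the partition function for the penalty $\varphi(Dw)$ within $e^{90m}$.

## 9 CONCLUSIONS

We have shown that the partition function of regression with any submodular penalty has an upper bound of ratio $e^{O(p)}$ that is computable in deterministic polynomial time. The ratio is uniform in the data, the hyperparameters, and the submodular function. The bound is obtained from that of [19] by adding one matrix to the precision and multiplying by an explicit factor.

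The result is theoretical: its constants are large, and the algorithm relies on the ellipsoid method. A factor of $\log p$ remains between the exponents of our upper and lower bounds. It is open whether ratio $e^{\varepsilon p}$ is attainable in polynomial time in the value-oracle model for every fixed $\varepsilon>0$.

## References

[1] N. Anari, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials I: Entropy and a deterministic approximation algorithm for counting bases of matroids. arXiv:1807.00929, 2018.

[2] Y. Azar, A. Z. Broder, and A. M. Frieze. On the problem of approximating the number of bases of a matroid. *Information Processing Letters*, 50(1):9–11, 1994.

[3] F. Bach. Learning with submodular functions: A convex optimization perspective. *Foundations and Trends in Machine Learning*, 6:145–373, 2013.

[4] I. Bárány and Z. Füredi. Computing the volume is difficult. *Discrete & Computational Geometry*, 2:319–326, 1987.

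[5] A. Barvinok. Computing Gaussian and exponential integrals in $\mathbb R^n$. arXiv:2606.23556, 2026.

[6] A. Barvinok and M. Rudelson. A quick estimate for the volume of a polyhedron. arXiv:2112.06322, 2021.

[7] M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences*, 47(3):549–595, 1993.

[8] N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. *SIAM Journal on Computing*, 44(5):1384–1402, 2015.

[9] D. Dadush and S. Vempala. Near-optimal deterministic algorithms for volume computation and lattice problems via M-ellipsoids. arXiv:1201.5972, 2012.

[10] I. Farah. Approximate homomorphisms II: Group homomorphisms. *Combinatorica*, 20:47–60, 2000.

[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

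[12] J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4):798–859, 2001.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[14] J. Kahn and J. H. Kim. Entropy and sorting. *Journal of Computer and System Sciences*, 51(3):390–399, 1995.

[15] R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, and D. A. Spielman. Sparsified Cholesky and multigrid solvers for connection Laplacians. In *Proceedings of STOC*, 2016.

[16] L. Lovász and S. Vempala. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. In *Proceedings of FOCS*, 2006.

[17] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62:626–633, 1967.

[18] S. Stein. The symmetry function in a convex body. *Pacific Journal of Mathematics*, 6:145–148, 1956.

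[19] K. Takeuchi, Y. Yoshida, and Y. Kawahara. Variational inference of penalized regression with submodular functions. In *Proceedings of UAI*, 2019.

[20] K. Tandon. Deterministic volume bounds for explicit polytopes by Gaussian least squares. arXiv:2612.17619, 2026.

[21] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26(2):305–321, 1978.
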